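# Learnable Patterns: An Exact Mixing Condition for Uniform Learning, and No Borel Condition for One-Step Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of a finite-state process can be written as a mixture in many ways. Jackson, Kalai and Smorodinsky asked for a mixture whose components are learnable and are *patterns*: laws under which the opening history is asymptotically irrelevant to late blocks of fixed length. They proposed the tail field, under a mixing hypothesis. We give necessary and sufficient conditions for such a mixture to exist.

Every finite-state process has a coarsest representation by patterns, and a learnable representation by patterns exists exactly when this one is learnable. If learning must be uniform in the date being forecast, existence is equivalent to an explicit condition on the finite-dimensional distributions, which we call sparse mixing. The coarsest parameter then consists of limiting frequencies, and all uniformly learnable representations by patterns give the same long-run forecasts. If only next-period forecasts must be learned, the binary processes with such a representation form a complete analytic set, so no Borel condition characterizes them.

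## 1 Introduction

A Bayesian model divides uncertainty about a process into two parts: which parameter was drawn, and what happens given the parameter. For a coin of unknown bias, this division has two virtues. The data eventually let an observer forecast as well as someone who knows the bias. And someone who knows the bias has no use for early tosses when forecasting late ones. Jackson, Kalai and Smorodinsky (1997, 1999), henceforth JKS, took these virtues as the definition of a natural representation. In the terms of their 1997 paper, such a representation is *learnable* and *provides patterns*.

Their main theorem assumes an asymptotic mixing condition and takes the tail field as the parameter. This leaves open which processes have a natural representation, and what the parameter should be when the tail field cannot be learned. We answer both questions for finite-state processes, without assuming stationarity or mixing.

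**Patterns.** Some information must belong to the parameter of every representation by patterns. One example is the limiting frequency of heads along a fixed sequence of dates. Knowing such frequencies may reveal further regularities, since it can tell a forecaster which dates and events to watch. These must belong to the parameter too. Theorem 1 shows that continuing in this way produces a coarsest representation by patterns. A learnable representation by patterns exists if and only if the coarsest one is learnable.

**Learnability.** Suppose first that the observer must learn to forecast blocks of any fixed length, uniformly over their future starting dates. Theorem 2 shows that a representation by patterns can be learned in this sense exactly when the process is *sparsely mixing*. Roughly, an experienced observer should hardly revise her forecasts on being shown any finite number of remote, widely separated blocks. In that case the limiting frequencies already make up the whole of the coarsest parameter.

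Suppose instead that only the next outcome must be forecast. One might expect a weaker mixing condition to characterize existence. Theorem 3 shows that none does: the relevant set of laws is not Borel, and the construction behind Theorem 1 can require any countable number of stages.

**Relationship to Earlier Work.** The closest result is the published theorem of JKS (1999), for which we follow the account in Al-Najjar and Shmaya (2014). It assumes "asymptotic reverse mixing" and concludes that the tail representation is learnable, with tail-trivial components. Al-Najjar and Shmaya prove that the tail representation of a stationary finite-state process is learnable in a Cesàro sense. Our criteria hold whenever the tail field is learnable in the corresponding sense. They also hold for processes whose tail field is not learnable in any of these senses (Example 1). That example further shows that the main theorem of the January 1997 draft is incorrect as stated there.

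Several of our tools have precedents. Weak limits of indicators are the densities of Rényi's (1963) stable sequences, and the use of widely separated observations recalls Aldous (1977). For measure-preserving systems, factors generated by weak limits were studied by Parreau (2023); see also Farhangi, Moreira and Zelada (2026). Rudolph (2004) studies mixing relative to a factor. Our transfinite construction is modeled on Furstenberg's (1977) tower of factors, and Beleznay and Foreman (1996) proved a non-Borel theorem for that tower. What we add are the characterizations of learnable patterns in Theorems 1–3.

## 2 An Overview

Let $S_1,S_2,\dots$ be finite sets. Give $\Omega=\prod_t S_t$ its Borel field $F$ and a probability $\mu$, and let $X=(X_t)$ be the coordinate process. Put
$$H_t=\sigma(X_1,\dots,X_t),\qquad W_n^\ell=\sigma(X_n,\dots,X_{n+\ell}),\qquad F^{\rm tail}=\bigcap_k\sigma(X_n:n\ge k).$$
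We call $W_n^\ell$ a *window*, and an element of $\bigcup_tH_t$ a *cylinder*.

### Representations

**Definition:** A *representation* of $\mu$ is a probability space $(\Theta,\mathcal B,\lambda)$ with a measurable family of laws $\mu_\theta$ on $\Omega$ such that $\mu=\int\mu_\theta\,d\lambda(\theta)$.

Let $P$ be the joint law of $(\theta,X)$, and let $G$ be the σ-field generated by $\theta$. For $A\in F$ we have $P(A|G)=\mu_\theta(A)$ and $P(A|H_t\vee G)=\mu_\theta(A|H_t)$. Conversely, let $G$ be any σ-field on a probability space that carries $X$ with law $\mu$. The regular conditional law of $X$ given $G$ is a representation satisfying the same identities.

We therefore identify representations with such σ-fields, called *fields* for short. Fields are compared modulo null sets. We do not require $G\subset F$, so a parameter may contain information that the process never reveals.

### Learning

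For $n>t$, the effect of the parameter on a forecast made at date $t$ is
$$d_{t,n}^\ell(G)=\max_{A\in W_n^\ell}\big|P(A|H_t\vee G)-P(A|H_t)\big|.$$
Write $d_t(G)=d^0_{t,t+1}(G)$ and $D_t^\ell(G)=\sup_{n>t}d^\ell_{t,n}(G)$.

**Definition:** A field $G$ is

- *weakly learnable* if $T^{-1}\sum_{t\le T}d_t(G)\to0$ a.s.;
- *learnable* if $d_t(G)\to0$ a.s.;
- *uniformly learnable* if $D_t^\ell(G)\to0$ a.s. for every $\ell$.

The second notion is the definition in JKS (1997), based on the merging of Kalai and Lehrer (1994). The first is the one used by Al-Najjar and Shmaya. The third is the property on which the uniqueness proof of JKS relies.

### Patterns

The next two definitions are those of JKS (1997).

**Definition:** $G$ *provides patterns* if, for all $t$ and $\ell$,
$$\lim_{n\to\infty}\max_{A\in W_n^\ell}|P(A|H_t\vee G)-P(A|G)|=0\quad\text{a.s.}$$

**Definition:** $G$ and $G'$ are *asymptotically equivalent*, written $G\sim G'$, if for all $\ell$,
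$$\lim_{n\to\infty}\max_{A\in W_n^\ell}|P(A|G)-P(A|G')|=0\quad\text{a.s.}$$

### Our Goal

For each of the three notions of learning, we seek the laws $\mu$ for which some field is learnable and provides patterns. Section 3 constructs the candidate fields and defines sparse mixing. Section 4 states the theorems, and Section 5 adds some remarks. Proofs are in the appendix.

## 3 Representation by σ-Fields

The first lemma explains why we look for small fields.

**Lemma 1:** *If $G'\subset G$ and $G$ is weakly learnable, learnable, or uniformly learnable, then $G'$ has the same property.*

### Echoes

Fix $\ell$. An event is *$G$-selected from date $k$* if it has the form
$$\bigcup_{(n,A)}(B_{n,A}\cap A),$$
where $(n,A)$ ranges over the countably many pairs with $n\ge k$ and $A\in W_n^\ell$, and the sets $B_{n,A}\in G$ form a partition. Thus someone who knows $G$ picks a late window and bets on an event in it.

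**Definition:** A *$G$-echo* of length $\ell$ is a weak $L^2$ limit of indicators $1_{E_k}$, where $E_k$ is $G$-selected from date $k$ with this $\ell$. The field generated by all $G$-echoes, of all lengths, is denoted $\Gamma(G)$.

Every such sequence of indicators has a subsequence that converges weakly to an echo. The map $\Gamma$ is monotone, and $G\subset\Gamma(G)\subset G\vee F$. For the first inclusion, select $\Omega$ on a given $B\in G$ and $\emptyset$ elsewhere. If $G\subset F$, then $\Gamma(G)$ does not depend on the space carrying $X$.

**Lemma 2:** *$G$ provides patterns if and only if $\Gamma(G)=G$.*

Let $G_0$ be the trivial field, let $G_{\alpha+1}=\Gamma(G_\alpha)$, and take joins at limit ordinals. Since $L^2(\mu)$ is separable, the increasing closed subspaces $L^2(G_\alpha)$ become constant at a countable ordinal.

**Definition:** The *pattern field* $F^{\rm pat}$ is the final value of $G_\alpha$.

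### Frequencies

**Definition:** A *frequency* is an $L^2$ limit of averages $m^{-1}\sum_{k\le m}1_{A_k}$, where $A_k\in W^\ell_{n_k}$ for a fixed $\ell$ and deterministic dates $n_1<n_2<\cdots$. The *frequency field* $F^{\rm freq}$ is the field generated by all frequencies.

**Lemma 3:** *$G_1=F^{\rm freq}$.*

### Mixing

For $T<N$, put
$$\Delta_{\ell,T,N}(G)=\mathbb E\max_{T\le t<n\le N}d^\ell_{t,n}(G).$$
By monotone and bounded convergence, $G$ is uniformly learnable if and only if
$$\lim_{T\to\infty}\ \sup_{N>T}\Delta_{\ell,T,N}(G)=0\quad\text{for every }\ell.\tag{1}$$
Now replace the parameter by $r$ windows, each much later than the one before:
$$\beta_\ell(T)=\sup_{N>T,\ r\ge1}\ \limsup_{n_1\to\infty}\cdots\limsup_{n_r\to\infty}\ \Delta_{\ell,T,N}\big(W^r_{n_1}\vee\dots\vee W^r_{n_r}\big).$$

**Definition:** $\mu$ is *sparsely mixing* if $\beta_\ell(T)\to0$ as $T\to\infty$, for every $\ell$.

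Each value of $\Delta$ in this definition is computed from finitely many cylinder probabilities of $\mu$. The condition mentions neither parameters nor tail events, and it defines a Borel set of laws.

## 4 The Pattern Field

The first theorem decides existence under all three notions of learning.

**Theorem 1:** *For every $\mu$, the field $F^{\rm pat}$ provides patterns and is contained in every field that provides patterns. Moreover,*
$$F^{\rm freq}\subset F^{\rm pat}\subset F^{\rm tail}.$$
*A learnable representation providing patterns exists if and only if $F^{\rm pat}$ is learnable. The same equivalence holds for weak learnability and for uniform learnability.*

For uniform learning, the criterion becomes explicit and the representation is asymptotically unique.

**Theorem 2:** *For every $\mu$, the following are equivalent.*

*(a) Some uniformly learnable representation provides patterns.*

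*(b) $\mu$ is sparsely mixing.*

*(c) $F^{\rm freq}$ is uniformly learnable.*

*When these hold, $F^{\rm pat}=F^{\rm freq}$, and every uniformly learnable field $G$ satisfies*
$$G\text{ provides patterns}\iff G\supset F^{\rm freq}\iff G\sim F^{\rm freq}.$$

If the tail field is uniformly learnable, Theorem 2 gives $F^{\rm tail}\sim F^{\rm freq}$. Every uniformly learnable representation by patterns is then equivalent to the tail field, which is the uniqueness conclusion of JKS. In general, however, the tail field is too large.

**Example 1:** Let $b_1,b_2,\dots$ and $a_1,a_2,\dots$ be independent fair bits. Choose $j_m\le m$ so that every positive integer occurs infinitely often. For $s,m\ge1$, put
$$X_{2s-1}=b_s,\qquad X_{4^m}=a_m,\qquad X_{2\cdot4^m}=a_m+b_{j_m}\pmod 2,$$
and put $X_n=0$ at the other even dates.

Fix $t$ and $\ell$. A sufficiently late window contains at most one power of two among its dates. Neither the corresponding $a_m$ nor the bits shown at its odd dates enter $X_1,\dots,X_t$. So the window is independent of $H_t$. The trivial field therefore provides patterns. It is uniformly learnable, so $\mu$ is sparsely mixing.

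On the other hand, each $b_j$ equals $X_{4^m}+X_{2\cdot4^m}$ modulo 2 for infinitely many $m$, and so is tail measurable. Since $b_s$ is independent of $H_{2s-2}$, we get $d_{2s-2}(F^{\rm tail})=1/2$. The tail field is not weakly learnable, and it is not equivalent to the trivial field.

In this example, initial blocks and remote windows remain independent after conditioning on any finite history. So $\mu$ is asymptotically mixing in the sense of the January 1997 draft, and both implications in Theorem 3 of that draft fail. The example does not contradict the 1999 theorem, whose hypothesis is different.

The next example shows that the uniqueness in Theorem 2 needs uniform learning.

**Example 2:** Divide the positive integers into consecutive blocks, the $m$-th of length $m^2$. Let $m(s)$ be the index of the block containing $s$, and let $e_m$ be the last element of block $m$. Given random bits $Y_1,Y_2,\dots$, take independent bits $\xi_s$, independent of the $Y_m$, with $P(\xi_s=1)=1/m(s)$. Define
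$$Z_s=Y_{m(s)}\ \text{ if }\xi_s=1,\qquad Z_s=Z_{s-1}\ \text{ otherwise}.\tag{2}$$
Note that $\xi_1=1$. The probability that all the $\xi_s$ in block $m$ vanish is at most $e^{-m}$, so
$$P(Z_{e_m}\ne Y_m)\le e^{-m}.\tag{3}$$

Take the $Y_m$ independent and fair, and let $X=Z$ and $G=\sigma(Y_1,Y_2,\dots)$. Unless all the $\xi_s$ in block $m-1$ vanish, a window starting in block $m$ is determined by the $Y$'s and $\xi$'s of blocks $m-1,m,\dots$. Hence both $G$ and the trivial field provide patterns. Both are learnable, since $d_t(G)\le1/m(t+1)$. But $P(X_{e_m}=1)=1/2$, while $P(X_{e_m}=1|G)$ is within $e^{-m}$ of $Y_m$. The two fields are not asymptotically equivalent.

Without uniformity, the criterion of Theorem 1 also cannot be replaced by a mixing condition. Let $\mathcal M$ be the space of laws on $\{0,1\}^{\mathbb N}$ with the weak topology. Let $\mathcal L$ and $\mathcal L_w$ be the sets of laws that have, respectively, a learnable and a weakly learnable representation providing patterns.

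**Theorem 3:** *The sets $\mathcal L$ and $\mathcal L_w$ are complete analytic subsets of $\mathcal M$. In particular, they are not Borel. Moreover, for every countable ordinal $\alpha$ there is $\mu\in\mathcal M$ for which $G_\alpha$ is learnable and $G_{\alpha+1}$ is not even weakly learnable.*

A condition built from cylinder probabilities by arithmetic, comparisons, limits, and quantifiers over countable sets is Borel. No such condition is therefore necessary and sufficient for membership in $\mathcal L$ or $\mathcal L_w$.

## 5 Additional Remarks

For a stationary process, the parameter in Theorem 2 is a classical object. The *Kronecker field* is the field generated by the $L^2$ eigenfunctions of the shift.

**Corollary:** *If $\mu$ is stationary and sparsely mixing, then $F^{\rm pat}$ is its Kronecker field. In particular, a weakly mixing stationary process has a uniformly learnable representation providing patterns if and only if it is mixing.*

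One may ask for components that are tail trivial, which is stronger than being patterns. This is how Al-Najjar and Shmaya state the requirement of JKS (1999). Lemma 1 settles this version too. If the components given $G$ are almost surely tail trivial, then $P(A|G)\in\{0,1\}$ for each tail event $A$, so $F^{\rm tail}\subset G$. The components given $F^{\rm tail}$ are almost surely tail trivial (Berti and Rigo (2007), Theorem 15). Thus, in each of our three senses, a learnable representation with tail-trivial components exists exactly when $F^{\rm tail}$ is learnable.

The processes constructed for Theorem 3 are not stationary. Every stationary binary law belongs to $\mathcal L_w$, by the theorem of Al-Najjar and Shmaya. We do not know whether the stationary laws in $\mathcal L$ form a Borel set.

## Appendix: Proofs

We repeatedly use two facts: $L^2(G)$ is weakly closed, and conditional expectation is weakly continuous on $L^2$.

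Given a field $G$, let $\nu$ be the conditional law of $X$ given $G$. For a cylinder $C$, put
$$c_n(C,\ell)=\max_{A\in W_n^\ell}|\nu(A\cap C)-\nu(A)\nu(C)|.$$
On an atom $h$ of $H_t$, the maximum in the definition of patterns equals $c_n(h,\ell)/\nu(h)$. An event in $G$ holds a.s. on $h$ exactly when it holds a.s. on $\{\nu(h)>0\}$. It follows that $G$ provides patterns if and only if
$$c_n(C,\ell)\to0\ \text{ a.s., for every cylinder }C\text{ and every }\ell.\tag{4}$$

**Proof of Lemma 1:** The first part is a martingale argument in the manner of Blackwell and Dubins (1962). The tower property gives
$$d^\ell_{t,n}(G')\le\mathbb E\big[d^\ell_{t,n}(G)\,\big|\,H_t\vee G'\big].$$
Let $M$ and $M'$ be the suprema of $d^\ell_{t,n}(G)$ and $d^\ell_{t,n}(G')$ over the same set of pairs $(t,n)$. Then $M'\le\sup_t\mathbb E[M|H_t\vee G']$. Since $0\le M\le1$, Doob's $L^2$ inequality gives
$$\mathbb EM'\le2\|M\|_2\le2\sqrt{\mathbb EM}.$$
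Taking $\ell=0$ and the pairs $(t,t+1)$ with $t\ge T$, and letting $T\to\infty$, proves the claim for learnability. Taking the pairs with $T\le t<n\le N$ gives
$$\Delta_{\ell,T,N}(G')\le2\sqrt{\Delta_{\ell,T,N}(G)}\qquad\text{whenever }G'\subset G.\tag{5}$$
With (1), this proves the claim for uniform learnability.

For weak learnability we use a calibration argument, as in Kalai, Lehrer and Smorodinsky (1999). Consider the random set of states that are more likely at date $t+1$ given $H_t\vee G'$ than given $H_t$. Let $I_t$ be the indicator that $X_{t+1}$ falls in this set. Then
$$d_t(G')\le d_t(G)+\big(\mathbb E[I_t|H_t\vee G']-I_t\big)+\big(I_t-\mathbb E[I_t|H_t\vee G]\big).$$
Each term in parentheses is a bounded martingale difference sequence for its own filtration. So its averages tend to zero a.s. ∎

**Proof of Lemma 2:** Suppose (4) holds, and let $E_k$ be $G$-selected from date $k$, with $\ell$ fixed. For a cylinder $C$ and a $G$-measurable $b$ with $|b|\le1$,
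$$\big|\mathbb E\big[(1_{E_k}-P(E_k|G))\,b\,1_C\big]\big|\le\mathbb E\sup_{n\ge k}c_n(C,\ell)\to0.$$
The products $b1_C$ span a dense subspace of $L^2(G\vee F)$. Hence $1_{E_k}-P(E_k|G)\to0$ weakly, and every $G$-echo is $G$-measurable.

Suppose (4) fails. Then there are $C$, $\ell$ and $\epsilon>0$ such that the event
$$B=\{c_n(C,\ell)>\epsilon\text{ infinitely often}\}\in G$$
has positive probability. On $B$, select the first pair $(n,A)$, in a fixed enumeration, with $n\ge k$ and $\nu(A\cap C)-\nu(A)\nu(C)>\epsilon$. Such a pair exists because complementing $A$ reverses the sign. Off $B$, select $(k,\emptyset)$. The resulting events satisfy
$$\mathbb E\big[1_{E_k}(1_C-\nu(C))\big]\ge\epsilon P(B).$$
A weak subsequential limit $g$ is an echo with $\mathbb E[g(1_C-\nu(C))]>0$. Thus $g$ is not $G$-measurable. ∎

**Proof of Lemma 3:** A $G_0$-echo is a weak limit of indicators $1_{A_k}$ with $A_k\in W^\ell_{n_k}$ and deterministic $n_k\to\infty$. By the Banach–Saks theorem, the averages along some subsequence converge in norm to the same limit. So every $G_0$-echo is a frequency.

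Conversely, let $f$ be orthogonal to $L^2(G_1)$, and let $(A_k)$ be as in the definition of a frequency. Every subsequence of $(1_{A_k})$ has a further subsequence converging weakly to a $G_0$-echo. Hence $\mathbb E[f1_{A_k}]\to0$. So $f$ is orthogonal to every frequency, and frequencies belong to $L^2(G_1)$. ∎

**Proof of Theorem 1:** By construction $\Gamma(F^{\rm pat})=F^{\rm pat}$, so $F^{\rm pat}$ provides patterns by Lemma 2. If $G$ provides patterns and $G_\alpha\subset G$, then $G_{\alpha+1}\subset\Gamma(G)=G$. Transfinite induction gives $F^{\rm pat}\subset G$. The three existence statements now follow from Lemma 1.

Lemma 3 gives $F^{\rm freq}\subset F^{\rm pat}$. An event that is $F^{\rm tail}$-selected from date $k$ belongs to $\sigma(X_n:n\ge k)$. Therefore every $F^{\rm tail}$-echo is tail measurable. By Lemma 2 the tail field provides patterns, and so it contains $F^{\rm pat}$. ∎

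Theorem 2 requires two more lemmas.

**Lemma 4:** *Fix $\ell,T,N$. If fields $Q_m$ and $Q$ satisfy $P(C|Q_m)\to P(C|Q)$ in probability for every cylinder $C$, then $\Delta_{\ell,T,N}(Q_m)\to\Delta_{\ell,T,N}(Q)$.*

**Proof:** Consider the simplex of distributions $\pi$ on the histories $x$ of length $N+\ell$ with $\mu(x)>0$. On it define
$$\Phi(\pi)=\sum_{x:\,\pi(x)>0}\pi(x)\max_{T\le t<n\le N}\ \max_{A\in W^\ell_n}\big|\pi(A|x_1,\dots,x_t)-\mu(A|x_1,\dots,x_t)\big|.$$
The term for $x$ is continuous where $\pi(x)>0$ and is at most $\pi(x)$. So $\Phi$ is continuous and bounded. We have $\Delta_{\ell,T,N}(Q)=\mathbb E\Phi(\pi_Q)$, where $\pi_Q$ is the conditional law of the history given $Q$. The claim follows. ∎

**Lemma 5:** *A uniformly learnable field $G\supset F^{\rm freq}$ provides patterns.*

**Proof:** Fix $\ell$ and $t$. Let $h,h'$ range over the atoms of $H_t$ of positive $\mu$-probability. Define
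$$\delta(h)=\sup_{n>t}\max_{A\in W_n^\ell}|\nu(A|h)-\mu(A|h)|$$
on $\{\nu(h)>0\}$, and $\delta(h)=0$ elsewhere. Then $D_t^\ell(G)=\delta(h)$ a.s. on $h$.

Let $g$ be a $G_0$-echo of length $\ell$, the weak limit of $1_{A_k}$. For $B\in G$ and large $k$,
$$\big|\mathbb E\big[1_B1_h(1_{A_k}-\mu(A_k|h))\big]\big|\le\mathbb E[1_B\nu(h)\delta(h)].$$
By Lemma 3, $g$ is $G$-measurable. So the left side converges to $\big|\mathbb E[1_B\nu(h)(g-\mathbb E[g|h])]\big|$. Since $B\in G$ is arbitrary,
$$|g-\mathbb E[g|h]|\le\delta(h)\quad\text{a.s. on }\{\nu(h)>0\}.\tag{6}$$

Now consider the number
$$\rho(h,h')=\limsup_n\max_{A\in W_n^\ell}|\mu(A|h)-\mu(A|h')|.$$
Choose events along which this upper limit is attained, and pass to a weakly convergent subsequence of their indicators. The limit $g$ satisfies $\rho(h,h')=|\mathbb E[g|h]-\mathbb E[g|h']|$. By (6), $\rho(h,h')\le\delta(h)+\delta(h')$ a.s. on $\{\nu(h)\nu(h')>0\}$. On that event, the triangle inequality gives
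$$\limsup_n\max_{A\in W_n^\ell}|\nu(A|h)-\nu(A|h')|\le2\delta(h)+2\delta(h').$$

For $C\in H_t$ we have
$$\nu(A\cap C)-\nu(A)\nu(C)=\sum_{h\subset C,\ h'\subset C^c}\nu(h)\nu(h')\big(\nu(A|h)-\nu(A|h')\big).$$
Consequently
$$\limsup_nc_n(C,\ell)\le2\sum_h\nu(h)\delta(h)=2\,\mathbb E[D_t^\ell(G)|G].$$
Keep $C$ fixed, take expectations, and let $t\to\infty$. The expectation of the right side tends to zero, which proves (4). ∎

**Proof of Theorem 2:** While $\ell,T,N$ are fixed, we write $\Delta$ for $\Delta_{\ell,T,N}$.

*(a) implies (b).* Let $G$ be uniformly learnable and provide patterns. Let $V$ be a finite field of cylinders and let $C$ be a cylinder. With $v$ and $w$ ranging over the atoms of $V$ and $W_n^r$,
$$
\begin{aligned}
\big\|P(C|G\vee V\vee W_n^r)-P(C|G\vee V)\big\|_1
&=\mathbb E\sum_{v,w}\big|\nu(C\cap v\cap w)-\nu(C|v)\nu(v\cap w)\big|\\
&\le2\,\mathbb E\sum_v\big(c_n(C\cap v,r)+c_n(v,r)\big).
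\end{aligned}
$$
The inequality comes from comparing both terms with $\nu(C\cap v)\nu(w)$. By (4), the bound tends to zero. Lemma 4 then gives $\Delta(G\vee V\vee W_n^r)\to\Delta(G\vee V)$. Applying this $r$ times, starting with the innermost limit, yields
$$\lim_{n_1}\cdots\lim_{n_r}\Delta(G\vee W^r_{n_1}\vee\dots\vee W^r_{n_r})=\Delta(G).$$
By (5), $\beta_\ell(T)\le2\sqrt{\sup_N\Delta_{\ell,T,N}(G)}$. This tends to zero by (1).

*(b) implies (c).* Fix $\ell,T,N$ and write $\beta=\beta_\ell(T)$. By Lemma 3 and separability, $F^{\rm freq}$ is generated by countably many $G_0$-echoes $g_1,g_2,\dots$. Let $g_i$ have length $\ell_i$ and be the weak limit of $1_{A^i_k}$.

Given $m$, take $r\ge\max(m^2,\ell_1,\dots,\ell_m)$. The iterated upper limit in the definition of $\beta$ is less than $\beta+1/m$. We may therefore choose $n_1,\dots,n_r$ successively, each subject only to a lower bound depending on the earlier choices, so that
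$$V_m=W^r_{n_1}\vee\dots\vee W^r_{n_r}\quad\text{satisfies}\quad\Delta(V_m)<\beta+1/m.$$
For each $i\le m$, use $m$ of these choices for the dates of $m$ events from the sequence $(A_k^i)_k$. The centered indicators $1_{A^i_k}-g_i$ tend weakly to zero. So we can take each event late enough that its centered indicator has inner product at most $1/m$ with those already chosen for the same $i$. The average of the $m$ indicators is then $V_m$-measurable, and its squared $L^2$ distance from $g_i$ is at most $2/m$.

The events $B$ with $\min_{B'\in V_m}P(B\triangle B')\to0$ form a σ-field. By the preceding paragraph it contains $\{g_i>a\}$ whenever $P(g_i=a)=0$. Hence it contains $F^{\rm freq}$.

Let $Q\subset F^{\rm freq}$ be a finite field with atoms $B_1,\dots,B_q$. There are $V_m$-measurable partitions $B_{1,m},\dots,B_{q,m}$ with $P(B_j\triangle B_{j,m})\to0$ for each $j$. The fields $Q_m\subset V_m$ that they generate satisfy the hypothesis of Lemma 4. By (5),
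$$\Delta(Q)=\lim_m\Delta(Q_m)\le2\sqrt\beta.$$
Let $Q$ increase to $F^{\rm freq}$. Martingale convergence and Lemma 4 give $\Delta_{\ell,T,N}(F^{\rm freq})\le2\sqrt{\beta_\ell(T)}$. This holds for every $N$, so (1) gives (c).

*(c) implies (a).* By Lemma 5, $F^{\rm freq}$ provides patterns. Theorem 1 then also gives $F^{\rm pat}=F^{\rm freq}$.

*The final equivalences.* Assume (a)–(c), and let $G$ be uniformly learnable. By Theorem 1 and Lemma 5, $G$ provides patterns if and only if $G\supset F^{\rm freq}$.

Suppose $G$ provides patterns. As in the uniqueness argument of JKS, we compare both fields with the observer. Since both provide patterns, for every $t$,
$$\limsup_n\max_{A\in W_n^\ell}|P(A|G)-P(A|F^{\rm freq})|\le D_t^\ell(G)+D_t^\ell(F^{\rm freq})\quad\text{a.s.}$$
Letting $t\to\infty$ gives $G\sim F^{\rm freq}$.

Conversely, suppose $G\sim F^{\rm freq}$, and let the $G_0$-echo $g$ be the weak limit of $1_{A_k}$. The bounded sequence $P(A_k|G)-P(A_k|F^{\rm freq})$ tends to zero a.s. It also tends weakly to $\mathbb E[g|G]-g$. So $g$ is $G$-measurable, and $G\supset F^{\rm freq}$. ∎

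**Proof of Theorem 3:** We first show that the two sets are analytic. We then encode trees into processes.

*Analyticity.* Let $\mathcal R\subset\mathcal M^2$ consist of the pairs $(\mu,\eta)$ such that $\eta$ is a pattern and the difference between the next-period forecasts of $\mu$ and $\eta$ tends to zero $\eta$-a.s. Forecasts after null histories are set to $1/2$. The integral of a bounded Borel function is jointly Borel in the measure and in any parameters of the function (Kechris (1995), Theorem 17.25). So $\mathcal R$ is Borel.

By passing to the distribution of $\mu_\theta$, we see that $\mu\in\mathcal L$ exactly when some probability $\lambda$ on $\mathcal M$ has barycenter $\mu$ and satisfies $\lambda\{\eta:(\mu,\eta)\in\mathcal R\}=1$. This is a Borel condition on $(\mu,\lambda)$, so its projection $\mathcal L$ is analytic. The same argument with Cesàro limits applies to $\mathcal L_w$.

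*The construction.* A *node* is a finite sequence of positive integers, and the empty sequence $o$ is the *root*. A *tree* $\tau$ is a set of nodes that contains $o$ and is closed under initial segments. The *children* of any node $v$ are its one-step extensions $vi$ that belong to $\tau$. In the space of trees with the product topology, those with an infinite branch form a complete analytic set (Kechris (1995), Theorem 27.1).

Take independent fair bits $K(v,j)$, called *keys*, for all nodes $v$ and all $j\ge1$. For $k\ge1$, put
$$Y(v,j,k)=K(v,j)+\sum_{i<k,\ vi\in\tau}K(vi,k)\pmod2.\tag{7}$$
List all triples, once each and independently of $\tau$, as $(v_m,j_m,k_m)$ with $j_m\le m$. Let $Y_m=Y(v_m,j_m,k_m)$. Define $Z$ by (2), with the $\xi_s$ independent of the keys. Let $\mu_\tau$ be the law of the process
$$X_{2s-1}=K(o,s),\qquad X_{2s}=Z_s.$$
Each cylinder probability depends on the membership in $\tau$ of only finitely many nodes. So $\tau\mapsto\mu_\tau$ is continuous.

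We work on the space generated by the keys and the $\xi_s$. For a set $U$ of nodes, let $K_U=\sigma(K(v,j):v\in U,\ j\ge1)$. Let $U'$ be the set of nodes all of whose children belong to $U$.

**Lemma 6:** *If $U\subset U'$, then $\Gamma(K_U)=K_{U'}$.*

**Proof:** Let $v\in U'$ and fix $j$. The sum over children in (7) is $K_U$-measurable. Let $m$ be the index of $(v,j,k)$, and consider the $K_U$-selected event that $Z_{e_m}$ differs from this sum modulo 2. As $k\to\infty$, its date tends to infinity, and by (3) its indicator tends to $K(v,j)$ in $L^2$. So $K(v,j)$ is a $K_U$-echo. This proves $K_{U'}\subset\Gamma(K_U)$.

For the reverse inclusion, fix $\ell$, a finite set $J$ of pairs $(v,j)$, and an integer $s_0$. Put
$$R=K_U\vee\sigma(K(v,j):(v,j)\in J)\vee\sigma(\xi_1,\dots,\xi_{s_0}).$$

*Claim.* There are constants $\epsilon_n\to0$ such that, for every $A\in W_n^\ell$, $P(A|R)$ is a.s. within $\epsilon_n$ of a $K_{U'}$-measurable variable.

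The claim suffices. Indeed, $K_U$ is contained in both $R$ and $K_{U'}$. So if $E_k$ is $K_U$-selected from date $k$, then $P(E_k|R)$ is within $\sup_{n\ge k}\epsilon_n$ of a $K_{U'}$-measurable variable. Taking weak limits shows that $\mathbb E[g|R]$ is $K_{U'}$-measurable for every $K_U$-echo $g$ of length $\ell$. As $J$ and $s_0$ increase, $\mathbb E[g|R]\to g$.

To prove the claim, let $s=\lceil n/2\rceil$ and $m=m(s)$. Take $n$ large enough that $m<s$ and block $m-1$ begins after $s_0$. The window is determined by
$$K(o,s),\dots,K(o,s+\ell),\quad Z_s,\dots,Z_{s+\ell}.$$
Let $O$ be the event that $\xi$ equals 1 somewhere in block $m-1$ and $\xi_{s+1}=\dots=\xi_{s+\ell}=0$. Then
$$P(O^c)\le\epsilon_n:=e^{-(m-1)}+\ell/m.$$
Split $O$ into $O_{m-1}$ and $O_m$ according to the block containing the last $s'\le s$ with $\xi_{s'}=1$. These events are independent of the field generated by $R$ and all the keys. On $O_p$ we have $Z_s=\dots=Z_{s+\ell}=Y_p$. Hence on $O_p$ the indicator $1_A$ is a fixed function $f$ of
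$$\zeta_p=\big(K(o,s),\dots,K(o,s+\ell),Y_p\big),$$
and
$$\Big|P(A|R)-\sum_{p\in\{m-1,m\}}P(O_p)\,\mathbb E[f(\zeta_p)|R]\Big|\le\epsilon_n.$$
It remains to show that, for large $n$, the conditional law of $\zeta_p$ given $R$ is $K_{U'}$-measurable.

Call $K(v,j)$ *fresh* if $v\notin U$ and $(v,j)\notin J$. The fresh keys are independent fair bits, independent of $R$. The root keys listed in $\zeta_p$ are $K_U$-measurable if $o\in U$. Otherwise they are all fresh for large $n$. Write $(v,j,k)=(v_p,j_p,k_p)$. There are three cases.

1. *$K(v,j)$ is fresh.* It is not one of the listed root keys, because $j\le p<s$. So $Y_p$ is a fair bit, independent of the field generated by $R$ and those keys.

2. *$K(v,j)$ is not fresh and $v\in U'$.* Then $Y_p$ is measurable with respect to both $R$ and $K_{U'}$.

3. *$K(v,j)$ is not fresh and $v\notin U'$.* Then $(v,j)\in J$, and $v$ has a child $vi\notin U$. Fix one such child for each of these finitely many $v$. Since $J$ is finite and no triple is listed twice, large $p$ forces $k>i$ and $(vi,k)\notin J$. So (7) contains the fresh non-root key $K(vi,k)$, and the conclusion of case 1 holds again.

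Thus the coordinates of $\zeta_p$ fall into two groups. Those in the first are measurable with respect to both $R$ and $K_{U'}$. Those in the second are independent fair bits, jointly independent of $R$. This proves the claim. ∎

*Completion of the proof of Theorem 3.* Put $U_0=\emptyset$ and $U_{\alpha+1}=U_\alpha'$, and take unions at limit ordinals. These sets increase, so Lemma 6 gives $G_\alpha=K_{U_\alpha}$ for every $\alpha$. Let $U_\infty$ be their final value.

A node outside $U_\infty$ has a child outside $U_\infty$. Conversely, by induction, no node on an infinite branch ever enters $U_\alpha$. Hence $o\notin U_\infty$ exactly when $\tau$ has an infinite branch.

The variables $X_1,\dots,X_{2s-2}$ involve no root key with index $s$ or more, since $j_p\le p\le s-1$ for each $Y_p$ that they use. This has two consequences.

- If $o\in U$, then $d_{2s-2}(K_U)=1/2$ for all $s\ge2$. So $K_U$ is not weakly learnable.
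- If $o\notin U$, then $d_{2s-2}(K_U)=0$. Also, $\xi_s$ is independent of $H_{2s-1}\vee K_U$. With or without $K_U$, the forecast of $X_{2s}$ therefore gives probability at least $1-1/m(s)$ to the value $X_{2s-2}$. Thus $d_{2s-1}(K_U)\le1/m(s)$, and $K_U$ is learnable.

By Theorem 1, $\mu_\tau\in\mathcal L$ if $\tau$ has an infinite branch, and $\mu_\tau\notin\mathcal L_w$ otherwise. Since $\mathcal L\subset\mathcal L_w$, the continuous map $\tau\mapsto\mu_\tau$ reduces a complete analytic set to each of them.

Finally, for each countable $\alpha$ there is a tree without infinite branches whose root has rank $\alpha$. For this tree, $o\in U_{\alpha+1}\setminus U_\alpha$. So $G_\alpha$ is learnable and $G_{\alpha+1}$ is not weakly learnable. ∎

**Proof of the Corollary:** Let $\Lambda$ be composition with the shift, an isometry of complex $L^2(\mu)$. By Theorem 2, $F^{\rm pat}=F^{\rm freq}$ and this field is uniformly learnable. By (6), every $G_0$-echo $g$ of length $\ell$ satisfies
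$$\|g-\mathbb E[g|H_t]\|_2\le\|D_t^\ell(F^{\rm freq})\|_2.$$
The right side does not depend on $g$ and tends to zero. Since $L^2(H_t)$ is finite dimensional, these echoes form a totally bounded set. The set is mapped into itself by $\Lambda$.

A vector with relatively compact orbit under a Hilbert space isometry lies in the closed span of the eigenvectors. This follows from the Jacobs–de Leeuw–Glicksberg decomposition (Eisner et al. (2015), Chapter 16). So $F^{\rm freq}$ is contained in the Kronecker field.

Conversely, let $z$ be an eigenvalue, so that $|z|=1$, and let $A$ be a cylinder. By the mean ergodic theorem, $m^{-1}\sum_{k\le m}z^{-k}\Lambda^k1_A$ converges to the projection of $1_A$ on the $z$-eigenspace. As in the proof of Lemma 3, this limit is orthogonal to every $f\perp L^2(F^{\rm freq})$. It is therefore $F^{\rm freq}$-measurable. These projections span a dense subspace of the eigenspace, so the two fields coincide.

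If $\mu$ is weakly mixing, its Kronecker field is trivial. Sparse mixing then implies that the trivial field provides patterns, which by (4) says that $\mu$ is mixing. Conversely, if $\mu$ is mixing, the trivial field is uniformly learnable and provides patterns. ∎
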